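# SUMS OF CONE-QUASI SEMICONTINUOUS FUNCTIONS: WHEN TWO SUMMANDS SUFFICE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of vector functions with closed lower level sets need not have closed lower level sets. We ask which functions are such sums and how many summands they require. Domains are metrizable, and ranges are Banach spaces $Y$ of dimension at least two, ordered by solid pointed closed convex cones. We describe all finite sums, and show that two summands suffice, if $Y$ is finite-dimensional or if $Y=C(T)$ with $T$ compact metric and the pointwise order. We do the same for sums which are bounded below if the cone is normal and $Y$ contains no copy of $\ell^1$. In contrast, every infinite-dimensional $Y$ has a cone for which, for each $k\ge2$, some two-valued function on $[0,1]$ requires exactly $k$ summands. This cone can be chosen normal if and only if $Y$ contains $\ell^1$. Consequences for well-posedness of vector quasiequilibrium problems are given.

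*Key words and phrases:* Cone-quasi semicontinuity, Decomposition of functions, Ordered Banach spaces, Well-posedness under perturbations.

## 1. INTRODUCTION

Lower semicontinuity has two standard extensions to functions with values in a space ordered by a cone $C$; see, e.g., [2, 11]. One, $C$-lower semicontinuity, is defined by neighborhoods. The other only asks that lower level sets be closed. Anh, Khanh, Van and Yao [1] call the latter $C$-quasilower semicontinuity and use its upper counterpart to obtain well-posedness of strong vector quasiequilibrium problems.

The weaker notion is not preserved by addition. This is known from work on vector variational principles [5], and it is a motivation for the additive semicontinuity notion used by László [10] for perturbed equilibrium problems. Example 2.3 of [1] displays a simple mechanism in the plane: two summands escape to infinity in opposite directions, and their sum is left with a jump.

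In this paper we ask how much such cancellation can produce. *Which functions are finite sums of quasilower semicontinuous functions? Can three summands produce anything that two cannot?* We have not found these questions in the literature. For scalar functions they are empty. The nearest scalar result known to us concerns a different class: Borsík [3] represents piecewise continuous real functions as sums of two functions with closed graphs.

Section 2 develops the mechanism of [1] into a patching principle, in the spirit of [3]. In Section 3 we deduce that, in finite dimensions at least two, the sums are exactly the piecewise $C$-lower semicontinuous functions, and two summands suffice. A similar result holds for functions bounded below when the cone is normal and the space does not contain $\ell^1$. Section 4 treats the pointwise order of $C(T)$, for compact metric $T$. Two summands again suffice, although the class of sums can be much larger. In Section 5 we construct cones for which no fixed number suffices. Our second question thus leads to characterizations of finite-dimensional spaces and of spaces without $\ell^1$ (Corollary 5.1). Section 6 returns to well-posedness.

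Throughout, $X$ is a metrizable space with a compatible metric $d$, and $Y$ is a real Banach space with $\dim Y\ge2$. An *ordering cone* is a solid pointed closed convex cone $C\subseteq Y$. We write $y\le z$ if $z-y\in C$, and $y<z$ if $z-y\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$ and put
$$S=\{\varphi\in Y^*:\varphi\ge0\text{ on }C,\ \varphi(e)=1\},\qquad p(y)=\max_{\varphi\in S}\varphi(y).$$
The set $S$ is convex and weak\* compact, and $p(y)\le t$ if and only if $y\le te$. The cone is *normal* if its order intervals are norm bounded. "Bounded above" and "bounded below" refer to the order, and "bounded" alone refers to the norm. The indicator function of a set $F$ is $\mathbf 1_F$.

A function $h:X\to Y$ is *$C$-lsc* if, for all $x$ and $\varepsilon>0$, one has $h\ge h(x)-\varepsilon e$ near $x$. It is *$C$-qlsc* if $L_{\le b}h=\{x:h(x)\le b\}$ is closed for all $b\in Y$. It is *$C$-usc* (*$C$-qusc*) if $-h$ is $C$-lsc ($C$-qlsc). The sets $L_{<b}h$ are defined analogously. We use the following elementary facts [1, Propositions 2.3–2.5]:

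- every $C$-lsc function is $C$-qlsc;
- finite sums of $C$-lsc functions are $C$-lsc;
- the sum of a $C$-lsc function and a $C$-qlsc function is $C$-qlsc.

## 2. PATCHING OF QUASI-SEMICONTINUOUS FUNCTIONS

**Definition 2.1.**

(i) $\Sigma_k(X)$ is the set of sums of $k$ $C$-qlsc functions from $X$ to $Y$, and $\Sigma(X)=\bigcup_k\Sigma_k(X)$.

(ii) A function has a property *piecewise* if $X$ is covered by countably many closed sets, on each of which its restriction has this property.

Clearly $\Sigma_k(X)\subseteq\Sigma_{k+1}(X)$. No boundedness is required of the summands.

**Proposition 2.1.** *Let $X$ be covered by closed sets $F_1,F_2,\dots$. If $h|_{F_n}\in\Sigma_2(F_n)$ for every $n$, then $h\in\Sigma_2(X)$. In particular, every piecewise $C$-qlsc function belongs to $\Sigma_2(X)$.*

*Proof.* Write $h=f_n+g_n$ on $F_n$ with $C$-qlsc summands. Replace $F_n$ by the closed sets $L_{\le me}f_n\cap L_{\le me}g_n$, $m\ge1$, and renumber. We may then assume that $f_n,g_n\le M_ne$, where $M_n\ge n$. Put
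$$G_n=\bigcup_{i<n}F_i,\qquad D_n=F_n\setminus G_n,\qquad R_n(x)=M_n+\frac1{d(x,G_n)}\quad(x\in D_n).$$
The fraction is read as $0$ if $G_n$ is empty. The sets $D_n$ partition $X$.

Since $Y\setminus\{0\}$ is connected and $C$ is closed and pointed, there is $v\notin C\cup(-C)$. Thus $p(v),p(-v)>0$. For $x\in D_n$ we can therefore choose $t=t_x>0$ such that
$$p(f_n(x)+tv)>R_n(x),\qquad p(g_n(x)-tv)>R_n(x).\tag{1}$$
The left-hand sides are lower semicontinuous in $x$, so (1) holds with $t=t_x$ on a neighborhood of $x$ in $D_n$. They are also convex in $t$, and at most $M_n$ at $t=0$. Hence (1) holds on that neighborhood for all $t\ge t_x$. A partition of unity now gives a continuous $\omega_n:D_n\to(0,\infty)$ such that (1) holds with $t=\omega_n(x)$.

Define $f=f_n+\omega_nv$ and $g=g_n-\omega_nv$ on $D_n$. Then $h=f+g$. Let $x_j\to x$ and $f(x_j)\le b$. If $x_j\in D_n$, then $n\le R_n(x_j)<p(b)$. So a subsequence lies in a single $D_n$ and stays a positive distance away from $G_n$. Consequently $x\in D_n$. On $D_n$, the function $f$ is the sum of a $C$-qlsc function and a continuous one, whence $f(x)\le b$. The same argument applies to $g$. ■

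## 3. SUMS IN FINITE DIMENSIONS AND IN SPACES WITHOUT $\ell^1$

We first show that in finite dimensions patching accounts for all sums.

**Lemma 3.1.** *If $\dim Y<\infty$, every $C$-qlsc function which is bounded above is $C$-lsc.*

*Proof.* Let $f\le Me$ and $x_j\to x$. Put $c_j=Me-f(x_j)\in C$. Suppose that $(c_j)$ is unbounded. Along a subsequence, $\|c_j\|\to\infty$ and $c_j/\|c_j\|\to c\in C\setminus\{0\}$. For each $t>0$ and large $j$,
$$c_j\ge tc_j/\|c_j\|\ge tc-e.$$
Closedness of level sets gives $f(x)\le(M+1)e-tc$. Dividing by $t$ and letting $t\to\infty$, we obtain $-c\in C$, a contradiction.

Thus $(f(x_j))$ is bounded. Each of its cluster points $y$ satisfies $f(x)\le y+\varepsilon e$ for all $\varepsilon>0$, and hence $f(x)\le y$. It follows that, for each $\varepsilon>0$, eventually $f(x_j)\ge f(x)-\varepsilon e$. ■

**Theorem 3.1.** *Assume that $2\le\dim Y<\infty$. For $h:X\to Y$ the following are equivalent:*

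(i) *$h\in\Sigma(X)$;*

(ii) *$h$ is piecewise $C$-lsc;*

(iii) *$h\in\Sigma_2(X)$.*

*Proof.* Let $h=f_1+\dots+f_k$ with $C$-qlsc summands. The closed sets
$$X_n=\bigcap_{i=1}^kL_{\le ne}f_i\tag{2}$$
cover $X$. By Lemma 3.1, every $f_i$, and hence $h$, is $C$-lsc on $X_n$. So (i) implies (ii). Proposition 2.1 shows that (ii) implies (iii), and (iii) trivially implies (i). ■

In infinite dimensions we replace compactness by Rosenthal's theorem [12]: in a Banach space containing no isomorphic copy of $\ell^1$, every bounded sequence has a weakly Cauchy subsequence. We also use two results of Choquet [4]. The set $\operatorname{ext}S$ of extreme points is a Baire space in the weak\* topology. Moreover, the slices $\{\varphi\in S:\varphi(y)<t\}$ containing a given extreme point form a base of its neighborhoods in $S$. The next argument is inspired by the work of Godefroy and Kalton [7] on the ball topology, where balls play the role of the sets $b-C$.

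**Lemma 3.2.** *Assume that $Y$ contains no copy of $\ell^1$. If $f_1,\dots,f_k$ are bounded and $C$-qlsc, then $h=f_1+\dots+f_k$ is $C$-qlsc.*

*Proof.* Suppose that $x_j\to x$ and $h(x_j)\le b$, but $h(x)\not\le b$. We may assume that each sequence $(f_i(x_j))_j$ is weakly Cauchy. For some $\varepsilon>0$, the relatively open set
$$W=\{\varphi\in\operatorname{ext}S:\varphi(h(x)-b)>k\varepsilon\}$$
is nonempty. It is covered by the relatively closed sets
$$W_n=\{\varphi\in W:\varphi(f_i(x_j)-f_i(x_n))\le\varepsilon\text{ for all }j\ge n\text{ and all }i\}.$$
By Choquet's results, some $W_n$ contains $V\cap\operatorname{ext}S$ for a nonempty slice $V$. Subtracting a multiple of $e$ and rescaling, write
$$V=\{\varphi\in S:\varphi(c)<1\},\qquad\text{where }\min_{\varphi\in S}\varphi(c)=0.$$

Choose $M\ge0$ with $f_i(x_j)-f_i(x_n)\le Me$ for all $i,j$. Testing separately on extreme points inside and outside $V$ gives
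$$f_i(x_j)\le f_i(x_n)+\varepsilon e+Mc\qquad(j\ge n).$$
The same inequality holds with $f_i(x)$ on the left. Summing, we obtain $h(x)\le b+k\varepsilon e+kMc$. An extreme point $\varphi$ with $\varphi(c)=0$ therefore satisfies $\varphi(h(x)-b)\le k\varepsilon$. But it belongs to $V$, and hence to $W$, a contradiction. ■

**Theorem 3.2.** *Assume that $Y$ contains no copy of $\ell^1$, $C$ is normal and $h:X\to Y$ is bounded below. The following are equivalent:*

(i) *$h\in\Sigma(X)$;*

(ii) *$h$ is piecewise $C$-qlsc;*

(iii) *$h\in\Sigma_2(X)$.*

*Proof.* Let $a\le h=f_1+\dots+f_k$ with $C$-qlsc summands. On the set $X_n$ in (2),
$$a-(k-1)ne\le f_i\le ne.$$
By normality each $f_i$ is bounded there, and Lemma 3.2 gives (ii). Proposition 2.1 completes the proof. ■

Section 5 shows that none of the three assumptions of Theorem 3.2 can be omitted.

## 4. SUMS IN SPACES OF CONTINUOUS FUNCTIONS

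In this section $T$ is a compact metric space with at least two points, and $I$ is its set of isolated points. The space $Y=C(T)$ carries the pointwise order, and $e$ is the constant function $1$. Summands can now cancel by oscillating, without becoming large.

**Theorem 4.1.** *One has $\Sigma(X)=\Sigma_2(X)$. A function $h:X\to C(T)$ belongs to this class if and only if*

(a) *$L_{<b}h$ is an $F_\sigma$ set for every $b\in C(T)$, and*

(b) *$X$ is covered by countably many closed sets, on each of which all the functions $x\mapsto h(x)(t)$, $t\in I$, are lower semicontinuous.*

*If $I=\emptyset$ and $h$ is bounded and satisfies* (a), *both summands can be chosen bounded.*

*Proof.* Let $h=f_1+\dots+f_k$ with $C$-qlsc summands, and let $D$ be a countable dense subset of $C(T)$. Then $L_{<b}h$ is the union of the closed sets $\bigcap_iL_{\le b_i}f_i$ over all $b_1,\dots,b_k\in D$ with $\sum_ib_i<b$. This proves (a).

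Let $t\in I$. On the set $X_n$ in (2), the inequality $f_i(x)(t)\le s$ is equivalent to $f_i(x)\le b$, where $b$ equals $s$ at $t$ and $n$ elsewhere. This proves (b).

Conversely, assume (a) and (b). By (a), $h$ is piecewise bounded above. In view of Proposition 2.1, and after subtracting a constant, we may assume that $h\le0$ and that $h(\cdot)(t)$ is lower semicontinuous on $X$ for all $t\in I$. If $I=\emptyset$ and $h$ is bounded, only the subtraction is needed. We construct $C$-qlsc functions $f,g$ with $f+g=h$ and $h\le f,g\le0$.

*Step 1. A series for $h$.* Write each $L_{<b}h$, $b\in D$, as a countable union of closed sets. This gives nonempty closed sets $F_n$ and elements $c_n\in D$ with $h<c_n$ on $F_n$. Moreover, for all $x$ and $\varepsilon>0$ there is $n$ with $x\in F_n$ and $c_n\le h(x)+\varepsilon e$. Set $H_0=0$ and
$$H_n(x)=\begin{cases}\min\{H_{n-1}(x),c_n\}&\text{if }x\in F_n,\\ H_{n-1}(x)&\text{otherwise.}\end{cases}$$
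Then $H_n(x)$ decreases to $h(x)$ in norm. With $d_n=H_{n-1}-H_n\ge0$ we have
$$h(x)=-\sum_{n=1}^\infty d_n(x).$$
The value $d_n(x)$ depends only on which of $F_1,\dots,F_n$ contain $x$.

*Step 2. Splitting the series.* The open set $T\setminus\operatorname{cl}I$ has no isolated points. If it is empty, $f=g=h/2$ will do, since inequalities in $C(T)$ can be tested on the dense set $I$. Otherwise it has two disjoint dense subsets $\{a_m:m\ge1\}$ and $\{a'_m:m\ge1\}$.

Use Tietze's theorem for integer $s$, and linear interpolation in between, to obtain a norm continuous path $(\theta_s)_{s\ge1}$ in $C(T)$ such that
$$0\le\theta_s\le1,\qquad\theta_s=\tfrac12\text{ on }\operatorname{cl}I,\qquad\theta_s(a_m)=0,\quad\theta_s(a'_m)=1\quad(s\ge m).$$
Let $r_n(x)=0$ on $F_n$ and $r_n(x)=1/d(x,F_n)$ elsewhere. Put $\omega_n=n+r_1+\dots+r_n$ and
$$f(x)=-\sum_{n=1}^\infty d_n(x)\theta_{\omega_n(x)},\qquad g(x)=-\sum_{n=1}^\infty d_n(x)\big(1-\theta_{\omega_n(x)}\big).$$
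Both series converge in $C(T)$, by comparison with the series for $h$. Clearly $f+g=h$ and $h\le f,g\le0$.

*Step 3. Closedness of level sets.* Let $f^n$ be the $n$th partial sum of $f$, with $f^0=0$. Then $f\le f^n$.

Let $x_j\to x$, and suppose that $(r_i(x_j))_j$ is bounded for every $i\le n$. For these $i$ and large $j$, we have $x_j\in F_i$ if and only if $x\in F_i$. Also $r_i(x_j)\to r_i(x)$. Hence
$$f^n(x_j)\to f^n(x).\tag{3}$$

Now fix $m$ and an arbitrary sequence $x_j\to x$. If $r_1,\dots,r_m$ are bounded along it, take $n=m$. Otherwise let $n+1$ be the least index for which $(r_{n+1}(x_j))_j$ is unbounded. In both cases (3) holds, and $\omega_{n+1}(x_j)\ge m$ along a subsequence. Since $\omega_i$ increases with $i$, along this subsequence
$$f(x_j)(a_m)=f^n(x_j)(a_m)\longrightarrow f^n(x)(a_m)\ge f(x)(a_m).$$
Thus $f(\cdot)(a_m)$ is lower semicontinuous. So is $f(\cdot)(t)=h(\cdot)(t)/2$ for $t\in I$. As $I\cup\{a_m:m\ge1\}$ is dense in $T$, every $L_{\le b}f$ is closed. For $g$, use the points $a'_m$. ■

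**Example 4.1.** Let $Y=C[0,1]$. Every function of the first Baire class satisfies (a), and so is a sum of two $C$-qlsc functions. On $X=[0,1]$ the same is true of $-\mathbf 1_{\mathbb Q}e$. This function is not piecewise $C$-qlsc, because some member of any countable closed cover contains an interval. On the other hand, $\mathbf 1_{\mathbb Q}e\notin\Sigma(X)$, since the irrationals do not form an $F_\sigma$ set.

## 5. CONES FOR WHICH NO FIXED NUMBER OF SUMMANDS SUFFICES

The model for our construction is the cone of triples $(\alpha,\beta,z)$ in which a function $z$ satisfies $-\alpha\le z\le\beta$. It measures how far $z$ moves in each of two opposite directions. The resulting count of summands reflects the classical fact that a simplex with $k$ vertices has Minkowski asymmetry $k-1$ (see [8]).

Let $Z$ be a Banach space and let $(z_j)\subseteq Z$ satisfy
$$\sum_j|a_j|\le\Big\|\sum_ja_jz_j\Big\|\quad\text{for all finitely supported real sequences }(a_j).\tag{4}$$
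The sequence $(z_j)$ may be unbounded. Partition the indices into consecutive finite blocks $J_1,J_2,\dots$ of size at least two, with every size $k\ge2$ occurring infinitely often. For $\psi\in Z^*$ put $\pi_n(\psi)=(\psi(z_j))_{j\in J_n}$.

**Lemma 5.1.** *Let $\Omega_n\subseteq[-1,1]^{J_n}$ be nonempty finite sets. There is a weak\* compact subset $\Psi$ of the unit ball of $Z^*$ such that*

(i) *$\pi=(\pi_n)$ maps $\Psi$ onto $\Omega=\prod_n\Omega_n$;*

(ii) *every nonempty relatively open $W\subseteq\Psi$ contains a cylinder, that is, a set $\{\psi\in\Psi:\pi_n(\psi)=s_n,\ n\le m\}$ with $s_n\in\Omega_n$.*

*In particular, $\pi_n(W)=\Omega_n$ for all large $n$.*

*Proof.* We use the standard reduction to an irreducible map. By (4) and the Hahn–Banach theorem, the set of $\psi$ in the unit ball with $\pi(\psi)\in\Omega$ is mapped onto $\Omega$. It is weak\* compact. By compactness and Zorn's lemma, it has a minimal closed subset $\Psi$ which is still mapped onto $\Omega$. For $W$ as in (ii), $\pi(\Psi\setminus W)$ is a proper closed subset of $\Omega$. Its complement contains a basic open set, whose preimage in $\Psi$ is a cylinder inside $W$. ■

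From now on, $\Psi$ is the set obtained when $\Omega_n$ consists of the standard unit vectors of $\mathbb R^{J_n}$. Thus each $\psi\in\Psi$ takes the value $1$ at one $z_j$ of each block, and $0$ at the others.

Let $N:Z\to[0,\infty)$ be continuous and sublinear, with $N(z)+N(-z)>0$ for $z\ne0$. For $y=(\alpha,\beta,\gamma,z)\in Y=\mathbb R^3\times Z$, define two functions on $\Psi$ by
$$y'(\psi)=\alpha+\psi(z),\qquad y''(\psi)=\beta-\psi(z).$$
Define the order by
$$y\le0\iff y'\le0,\quad y''\le0,\quad\gamma+N(z)\le0.\tag{5}$$
This gives an ordering cone with interior point $e=(1,1,1,0)$. It is normal if $N(z)+N(-z)\ge c\|z\|$ for some $c>0$, since the order interval $[-e,e]$ is then bounded.

**Lemma 5.2.** *Let $Y$ be ordered by* (5), *and let $\sigma,\tau\in\mathbb R$. Assume that $h:[0,1]\to Y$ vanishes at the irrationals, and that $h(x)'\equiv-\sigma$ and $h(x)''\equiv-\tau$ at every rational $x$. If $h\in\Sigma_l([0,1])$, then*
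$$\tau\le(l-1)\sigma.$$

*Proof.* Let $h=f_1+\dots+f_l$ with $C$-qlsc summands. By Baire's theorem, there are $M$ and a nondegenerate closed interval $X_0$ on which all $f_i\le Me$. For a cylinder $U$ put
$$P_{iU}(x)=\max_Uf_i(x)',\qquad Q_{iU}(x)=\max_Uf_i(x)''.$$

We claim that these functions are lower semicontinuous on $X_0$. Write
$$U=\{\psi\in\Psi:\psi(z_{j_n})=1,\ n\le m\},\qquad j_n\in J_n,$$
and let $u=z_{j_1}+\dots+z_{j_m}$. On $\Psi$ we have $\psi(u)\ge0$. Moreover, $m-\psi(u)$ is $0$ on $U$ and at least $1$ elsewhere. Given $t\in\mathbb R$, let $L=\max\{0,M-t\}$. For $y\le Me$, (5) gives
$$\begin{aligned}\max_Uy'\le t&\iff y\le(t+Lm,\ M,\ M+N(Lu),\ -Lu),\\ \max_Uy''\le t&\iff y\le(M,\ t+Lm,\ M+N(-Lu),\ Lu).\end{aligned}$$
The claim follows.

A real lower semicontinuous function on $X_0$ is continuous at the points of a residual set, and there are countably many cylinders. So there is an irrational $x_0\in X_0$ at which all the restrictions of $P_{iU},Q_{iU}$ to $X_0$ are continuous.

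Fix $\varepsilon>0$. By Lemma 5.1, choose a cylinder $U$ on which each $f_i(x_0)'$ has oscillation at most $\varepsilon$. Put $P=\sum_iP_{iU}$ and $Q=\sum_iQ_{iU}$. Since $h(x_0)=0$,
$$P(x_0)\le l\varepsilon,\qquad Q(x_0)\ge0.\tag{6}$$

Let $x\in X_0$ be rational and write $v_i=f_i(x)'$. Each function $f_i(x)'+f_i(x)''$ is constant on $\Psi$. Hence, for every $\psi\in U$,
$$P(x)+\sigma=\sum_i\big(\max_Uv_i-v_i(\psi)\big),\qquad Q(x)+\tau=\sum_i\big(v_i(\psi)-\min_Uv_i\big).$$
Evaluate the first identity at a minimizer of $v_i$ on $U$. As all its terms are nonnegative, the oscillation of $v_i$ on $U$ is at most $P(x)+\sigma$. Adding the two identities therefore gives
$$P(x)+\sigma+Q(x)+\tau\le l\,(P(x)+\sigma).$$
Let $x\to x_0$ through the rationals of $X_0$. By (6), $\tau\le(l-1)(\sigma+l\varepsilon)$. Finally let $\varepsilon\to0$. ■

**Theorem 5.1.** *Every infinite-dimensional Banach space $Y$ has an ordering cone and vectors $w_2,w_3,\dots$ such that*
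$$-\mathbf 1_{\mathbb Q}\,w_k\in\Sigma_k([0,1])\setminus\Sigma_{k-1}([0,1])\qquad\text{for all }k\ge2.$$
*The cone can be chosen normal if and only if $Y$ contains a copy of $\ell^1$.*

*Proof.* *Step 1. The cone.* Identify $Y$ isomorphically with $\mathbb R^3\times Z$. Take a basic sequence $(z_j)$ in $Z$, scaled so that its $j$th coefficient functional has norm at most $2^{-j}$. Then (4) holds. If $Y$ contains $\ell^1$, so does $Z$, and we instead take a bounded basic sequence satisfying (4). Let $Z_0$ be the closed span of the $z_j$.

Apply Lemma 5.1 a second time, with $\Omega_n=\{-1,1\}^{J_n}$, and call the resulting set $\Phi$. Put
$$N(z)=\max_{\psi\in\Phi}|\psi(z)|+\operatorname{dist}(z,Z_0).$$
This is a variant of the octahedral renormings of spaces containing $\ell^1$; compare [6, 9]. For $z=\sum a_jz_j\in Z_0$ we have $N(z)=\sum|a_j|$. Hence $N$ is a continuous norm on $Z$, and we order $Y$ by (5).

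If $\|z_j\|\le L$ for all $j$, then for $z\in Z$ and $u\in Z_0$,
$$\|z\|\le\|z-u\|+L\max_\Phi|\psi(u)|\le(1+L)\|z-u\|+L\max_\Phi|\psi(z)|.$$
Thus $\|z\|\le(1+L)N(z)$, and the cone is normal in this case.

*Step 2. Building blocks.* Fix $k\ge2$ and put
$$w_k=(1,\ k-1,\ 2(k-1),\ 0),\qquad\kappa=\frac{2(k-1)}k.$$
For $j$ in a block $J_n$ of size $k$, let
$$u_j=\frac1k\sum_{i\in J_n}z_i-z_j,\qquad y_j=\Big(-\frac1k,\ -\frac{k-1}k,\ -\kappa,\ u_j\Big).$$
Then $\sum_{j\in J_n}y_j=-w_k$ and $N(u_j)=\kappa$. On $\Psi$,
$$y_j'(\psi)=-\psi(z_j),\qquad y_j''(\psi)=\psi(z_j)-1.\tag{7}$$
In particular $y_j\le0$. We claim that
$$y_j\le b\text{ for infinitely many of these }j\quad\Longrightarrow\quad0\le b.\tag{8}$$

Write $b=(\alpha,\beta,\gamma,z)$. By (7) and Lemma 5.1, each of $y_j',y_j''$ has a zero in any given nonempty open subset of $\Psi$, once $j$ is large. The open sets $\{b'<0\}$ and $\{b''<0\}$ must therefore be empty.

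Next, given $\delta>0$, choose a sign $\eta$ such that
$$W=\{\psi\in\Phi:\eta\psi(z)>\max_{\chi\in\Phi}|\chi(z)|-\delta\}$$
is nonempty. For large $j$, this open set contains a $\psi$ with $\psi(u_j)=-\eta\kappa$. Since $u_j\in Z_0$, it follows that $N(u_j-z)\ge N(z)+\kappa-\delta$. But $y_j\le b$ implies $N(u_j-z)\le\gamma+\kappa$. Hence $\gamma\ge N(z)$, and (8) is proved.

*Step 3. The number of summands.* Enumerate the rationals of $[0,1]$ without repetition as $(q_m)$. For $1\le i\le k$, let $f_i$ vanish at the irrationals, and let $f_i(q_m)=y_j$, where $j$ is the $i$th element of the $m$th block of size $k$.

If $b\ge0$, then $L_{\le b}f_i=[0,1]$. Otherwise this set is finite, by (8). So each $f_i$ is $C$-qlsc, and $\sum_if_i=-\mathbf 1_{\mathbb Q}w_k$. Lemma 5.2, with $\sigma=1$ and $\tau=k-1$, shows that every representation has at least $k$ summands.

Finally, if $Y$ contains no copy of $\ell^1$, Theorem 3.2 excludes such a function for $k=3$ and any normal cone. ■

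Theorems 3.1, 3.2 and 5.1 together give the following answer to our second question.

**Corollary 5.1.** *Let $Y$ be a Banach space with $\dim Y\ge2$.*

(i) *One has $\Sigma(X)=\Sigma_2(X)$ for all ordering cones and all metrizable $X$ if and only if $Y$ is finite-dimensional.*

(ii) *Every bounded member of $\Sigma(X)$ lies in $\Sigma_2(X)$, for all normal ordering cones and all metrizable $X$, if and only if $Y$ contains no copy of $\ell^1$.*

*Both equivalences remain true if $\Sigma_2$ is replaced by any fixed $\Sigma_k$, $k\ge2$, or if only $X=[0,1]$ is considered.*

Theorem 5.1 shows that the assumptions on $Y$ and $C$ in Theorem 3.2 are needed. The assumption on $h$ is needed even in Hilbert space.

**Example 5.1.** Let $Z=\ell^2$, let $z_j$ be $2^j$ times the $j$th unit vector, and let $N(z)=\|z^+\|$. The cone (5) is normal. Fix $k\ge2$, and for $j$ in a block of size $k$ put
$$y_j=(0,-1,0,-z_j).$$
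Then (7) holds and $y_j\le0$. Also $N(-z_j-z)\to N(-z)$ for every $z\in\ell^2$, so (8) holds again.

Step 3 gives $C$-qlsc functions $f_1,\dots,f_k$. Their sum satisfies the assumptions of Lemma 5.2 with $\sigma=1$ and $\tau=k-1$. Thus the classes $\Sigma_k([0,1])$ increase strictly for this normal cone.

## 6. WELL-POSEDNESS FOR QUASIEQUILIBRIUM PROBLEMS WITH SUMS

Let $A$ be metrizable and $\Lambda$ completely metrizable. Let $K_1,K_2:A\times\Lambda\to2^A$ and $f:A\times A\times\Lambda\to Y$, and put $E(\lambda)=\{x:x\in K_1(x,\lambda)\}$. We consider the problems of [1]:

(WQEP$_\lambda$) find $x\in E(\lambda)$ with $f(x,y,\lambda)\not<0$ for all $y\in K_2(x,\lambda)$;

(SQEP$_\lambda$) find $x\in E(\lambda)$ with $f(x,y,\lambda)\ge0$ for all $y\in K_2(x,\lambda)$.

Either problem is *well-posed under perturbations* at $\bar\lambda$ if it is solvable there and has the following property. Whenever $\lambda_\alpha\to\bar\lambda$, $0<e_\alpha\to0$, and $x_\alpha$ solves the problem at $\lambda_\alpha$ with $f+e_\alpha$ in place of $f$, a subnet of $(x_\alpha)$ converges to a solution at $\bar\lambda$.

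Call $\bar\lambda$ *admissible* for a problem if the problem is solvable there, $E$ is upper semicontinuous at $\bar\lambda$, $E(\bar\lambda)$ is compact, and $K_2$ is lower semicontinuous at the points of $A\times\{\bar\lambda\}$. Theorems 3.1 and 3.2 of [1] give well-posedness of the weak (strong) problem at an admissible $\bar\lambda$ if $f$ is $C$-usc ($C$-qusc) at the points of $A\times A\times\{\bar\lambda\}$.

**Theorem 6.1.** *Assume that $f=f_1+\dots+f_k$, where each $f_i$ is $C$-qusc and $f_i(\cdot,\cdot,\lambda)$ is bounded below for each $\lambda$. There is an open dense set $\Lambda_0\subseteq\Lambda$ with the following properties.*

(i) *If $\dim Y<\infty$, each of the two problems is well-posed under perturbations at its admissible points in $\Lambda_0$.*

(ii) *If $Y$ contains no copy of $\ell^1$, $C$ is normal and $f$ is bounded above, the same holds for the strong problem.*

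*Proof.* The closed sets
$$\Lambda_n=\{\lambda:f_i(x,y,\lambda)\ge-ne\text{ for all }i,x,y\},\qquad n\ge1,$$
cover $\Lambda$. By Baire's theorem, $\Lambda_0=\bigcup_{n\ge1}\operatorname{int}\Lambda_n$ is dense. In case (i), Lemma 3.1 shows that $f$ is $C$-usc on $A\times A\times\operatorname{int}\Lambda_n$. In case (ii), the $f_i$ are bounded there, as in the proof of Theorem 3.2, so $f$ is $C$-qusc there by Lemma 3.2. Now apply the quoted theorems. ■

The last example shows that the exceptional set cannot be reduced, and that the assumption on $Y$ in (ii) cannot be dropped.

**Example 6.1.** Let $A=\Lambda=[0,1]$, $K_1=K_2\equiv A$ and
$$f(x,y,\lambda)=(x-u(\lambda))e,\qquad u:\Lambda\to[0,1].$$
Both solution sets equal $[u(\lambda),1]$, and all parameters are admissible. Approximate solutions satisfy $x_\alpha\ge u(\lambda_\alpha)-p(e_\alpha)$, and $x_\alpha=u(\lambda_\alpha)$ is always one of them. Hence either problem is well-posed at $\bar\lambda$ exactly when $u$ is lower semicontinuous there.

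If $ue=h_1+h_2$ with $C$-qlsc summands, then $f_1=xe-h_1(\lambda)$ and $f_2=-h_2(\lambda)$ satisfy the assumptions on the summands in Theorem 6.1.

(a) Let $F\subseteq[0,1]$ be closed and nowhere dense, and let $u=\mathbf 1_F$. Proposition 2.1 gives $ue\in\Sigma_2(\Lambda)$ for every ordering cone. Both problems fail to be well-posed precisely on $F$.

(b) Let $Y=C[0,1]$. Put $u=1$ at the irrationals and $u(q_m)=1/m$, where $(q_m)$ enumerates the rationals of $[0,1]$. Each set $L_{<b}(ue)$ is countable or equal to $\Lambda$. By Theorem 4.1, $ue$ is a sum of two bounded $C$-qlsc functions. But $u$ is positive and has lower limit $0$ everywhere. Thus neither problem is well-posed at any parameter.
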